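# ONE UNKNOWN TIMEOUT MAKES THE LEARNABILITY OF ONE-CLOCK TIMED AUTOMATA UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a deterministic one-clock timed automaton, in dense time, that is known except for a rational timeout $\theta$ tested in a single state. A timeout that fits a sample can be found in polynomial time. We prove that it is nevertheless undecidable whether the automaton can be PAC learned from a number of examples independent of $\theta$ and of the length of the examples. When it can, no computable function of its size bounds this number.

## 1 Introduction

An expert who describes a pattern in sensor data usually knows the order of its events better than their timing. It is therefore natural to let the expert draw a *timed automaton* (TA) [1], and to tune its time bounds on labelled recordings. Tuning costs both computation and data.

Verwer, de Weerdt and Witteveen [17] studied the first cost. They showed that it is NP-hard to add clock guards to a given *finite automaton* (FA) so that the resulting *event-recording automaton* (ERA) fits a sample. This leaves room for hope when there are few clocks or few unknowns. The same authors later proved that deterministic TAs with one clock are efficiently identifiable in the limit, whereas those with two clocks are not [18]. Verification also favors one clock. For TAs with unknown constants, emptiness is undecidable with three clocks [3, 12], and in discrete time even with two [9]. With one clock and one unknown constant it is decidable in polynomial time [12, 4].

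In this paper we turn to the second cost and give the learner almost everything. The automaton is deterministic and has one clock and two letters. Its states, transitions and resets are known. So are its guards, apart from one choice between $x\le\theta$ and $x>\theta$. We prove that it is $\Sigma^0_2$-complete to decide whether a bounded number of random examples suffices for this task. If the number is bounded, it can exceed any computable function of the number of states. If it is not, it can grow with the length of the examples more slowly than any prescribed computable rate. These lower bounds need no complexity assumption and hold for hypotheses of any form. We also show that these effects disappear when all guards of an ERA are unknown conjunctions and the result may be non-deterministic.

Undecidability of learnability is known for classes described by arbitrary programs [15, 8], where a single hypothesis can run a Turing machine. A one-clock automaton cannot do this. Our proof makes *different hypotheses* check one computation together, each contributing its only clock. Storing counters in the offsets between clocks is a standard idea [3, 12], and so is spreading clocks over a network of processes [5]. The new difficulty is that hypotheses cannot communicate, and none of them can tell whether the others take part.

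Sections 2 and 3 introduce the automata and the learning model. Section 4 contains the results and their proofs, and Section 5 discusses their limits.

## 2 Timed Automata

A *timed word* of length $\ell$ is a sequence $(\sigma_1,\tau_1)\dots(\sigma_\ell,\tau_\ell)$ of letters with real time stamps $0=\tau_0\le\tau_1\le\dots\le\tau_\ell$. A *one-clock TA* is an FA with a clock $x$ that starts at zero and advances with time. Each transition has a *guard*, an interval in which $x$ must lie, and may reset $x$ to zero. The TA is *deterministic* if transitions with the same source and letter have disjoint guards. It accepts a word if it can read all of it and ends in a final state. An ERA [2] has instead one clock $x_\sigma$ for each letter $\sigma$, reset whenever $\sigma$ is read. We let these clocks start at zero too.

A *timeout automaton* $\mathcal A$ is a deterministic one-clock TA with a distinguished *test state*. This state has exactly two outgoing transitions, on the same letter, with guards $x\le\theta$ and $x>\theta$. All other guards have known rational constants. Each positive rational $\theta$ gives a language $L_\theta(\mathcal A)$. As an illustration, the driving pattern in [17] asks for the speed of a truck to settle within ten seconds. Treating this one estimate as unknown, and branching on whether it is met, gives a choice of this kind.

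We identify a *run* with its sequence of transitions. The *accepting runs of a word* $w$ are the runs that accept $w$ for at least one value of $\theta$. A word can have many of them, although each $\theta$ produces at most one. The values of $\theta$ that produce a given run form an interval.

## 3 Inference of Automata

In *PAC learning*, the learner receives labelled words drawn independently from an unknown distribution. With probability at least $0.99$ it must return a hypothesis of error at most $0.01$. A set of words is *shattered* by a class of languages if each of its subsets is cut out by some language of the class. The *VC dimension* is the supremum of the sizes of shattered sets. For countable classes of measurable sets with dimension $d\ge2$, the number of examples that is necessary and sufficient is $\Theta(d)$. If $d=\infty$, no finite number suffices [7, 10]. The lower bound allows unlimited computation and arbitrary hypotheses.

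Deterministic FAs with $s$ states over two letters have dimension $\Theta(s\log s)$ [11]. Thus, without time, a small sample suffices even if nothing but the size of the automaton is known.

Write $\mathrm{VC}(\mathcal A)$ for the dimension of the class $\{L_\theta(\mathcal A)\}_\theta$, and $\mathrm{VC}_\ell(\mathcal A)$ for its dimension on words of length at most $\ell$. We use the standard method of counting how often a label changes as the parameter grows (see [6]). The label of a word can change only when $\theta$ reaches a difference $\tau_j-\tau_i$. So a value consistent with a sample, if there is one, is found by trying polynomially many candidates. Moreover, shattering $d$ words of length at most $\ell$ requires $2^d\le d\ell^2+1$, so
$$\mathrm{VC}_\ell(\mathcal A)=O(\log \ell). \tag{1}$$
A word with $N$ accepting runs changes its label at most $2N$ times. Shattering $d$ words requires $2^d-1$ changes in total. Hence among $d$ shattered words, one has at least
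$$\nu(d)=\frac{2^d-1}{2d} \tag{2}$$
accepting runs.

## 4 Inference of Clock Guards

We will show that, below the ceiling (1), the dimension can follow an arbitrary computation. A *counter machine* $M$ is a finite graph with initial and final vertices whose edges carry instructions $\mathrm{inc}(h)$, $\mathrm{dec}(h)$ or $\mathrm{zero}(h)$. A decrement is possible only if counter $h$ is positive, and a zero test only if it is zero. The input $n$ is placed in counter 1, and the other counters start at zero. Let $T_M(n)$ be the length of a shortest accepting computation, or $\infty$ if there is none.

**Proposition 4.1** *Let $M$ have $k$ counters, and put $c=4k+1$. One can compute a constant $C$ and a timeout automaton $\mathcal A$ over two letters, whose known guards use only the constants $0$ and $1$, such that:*

- *(a) If $\mathrm{VC}_\ell(\mathcal A)\ge d$ and $\nu(d)\ge c$, then $T_M(n)\le\ell$ for some $n\ge\nu(d)$.*
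- *(b) If $c\le 2^{d-1}\le n$ and $T_M(n)<\infty$, then $\mathrm{VC}_\ell(\mathcal A)\ge d$ for all $\ell\ge C\,n^{c+1}(n+T_M(n))$.*

**Proof** We view a word as a list of commands addressed to all its accepting runs at once. The commands hand out $c$ roles, and the runs holding these roles check a simulation of $M$. A word might cheat by giving a role to nobody. Nested loops will ensure that at least one simulation has every role filled.

*The commands.* Each run has a *status* and a set of *flags* from $\{1,\dots,c+1\}$. The status is *asleep*, *idle*, or one of the *roles* $1,\dots,c$. Role $c$ is named the *timer*. Initially a run is asleep and has no flags.

The table lists the commands. A run that is *called* compares $x$ with $\theta$ and resets $x$. A run rejects if a requirement on it fails, and does nothing if it is not mentioned. The index $f$ ranges over sets of flags.

| Command | Effect |
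|---|---|
| $\mathsf{wake}$ | Sleeping runs are called. They become idle if $x>\theta$ and otherwise stay asleep. Runs that were already idle require $x>0$. |
| $\mathsf{go}$ | Sleeping runs reject. |
| $\mathsf{pick}_j$, $0\le j\le c+1$ | Idle runs require $x>0$. An idle run with $x=1$ is *picked*: it resets $x$, sets flag $j$ if $j\ge1$, and takes role $j$ if $1\le j\le c$. |
| $\mathsf{drop}_j$, $1\le j\le c$ | Idle runs require $x>0$. A run with role $j$ becomes idle and resets $x$. |
| $\mathsf{check}_j$, $1\le j\le c+1$ | Idle runs require flag $j$ and clear it. |
| $\mathsf{start}$ | Runs with a role reset $x$. |
| $\mathsf{beat}_j$, $1\le j<c$ | A run with role $j$ requires $x=1$ and resets $x$. |
| $\mathsf{pause}_j$, $1\le j<c$ | A run with role $j$ requires $x=1$. A timer resets $x$. |
| $\mathsf{early}_{j,f}$, $1\le j<c$ | A timer requires its flag set to be $f$, is called, and requires $x\le\theta$. A run with role $j$ resets $x$. |
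| $\mathsf{late}_{j,f}$, $1\le j<c$ | As $\mathsf{early}_{j,f}$, but the timer requires $x>\theta$. |

*The order of the commands.* The permitted sequences are those in $\mathsf{wake}^*\,\mathsf{go}\,B_1$, with $\mathsf{pick}_0$ inserted freely after $\mathsf{go}$. Here
$$B_j=(\mathsf{pick}_j\;B_{j+1}\;\mathsf{drop}_j)^*\,\mathsf{check}_j\quad(1\le j\le c),\qquad B_{c+1}=S\;\mathsf{check}_{c+1},$$
and $S$ is the set of *simulations*, which we define next.

Divide the roles $1,\dots,4k$ into $2k$ ordered pairs, called *gauges*. Counter $h$ has two gauges $g_h^+$ and $g_h^-$. A *plain round* consists of one $\mathsf{beat}_j$ for each $j<c$, in any order. We use four variants, where $g=(P,Q)$ is a gauge.

- In $\mathrm{up}(g)$, $\mathsf{beat}_Q$ is replaced by $\mathsf{pause}_Q$, and some $\mathsf{early}_{Q,f}$ occurs later in the round.
- In $\mathrm{down}(g)$, $\mathsf{beat}_P$ is replaced by $\mathsf{pause}_P$, and some $\mathsf{late}_{P,f}$ occurs later in the round.
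- In $\mathrm{verify}(g)$, $\mathsf{beat}_P$ precedes $\mathsf{beat}_Q$.
- In $\mathrm{count}$, one $\mathsf{pick}_{c+1}$ is inserted anywhere.

Instructions are translated into rounds by
$$\begin{aligned}
\mathrm{inc}(h)&\mapsto \mathrm{up}(g_h^+)\ \mathrm{down}(g_h^-),\\
\mathrm{dec}(h)&\mapsto \mathrm{down}(g_h^+)\ \mathrm{up}(g_h^-)\ \mathrm{verify}(g_h^+),\\
\mathrm{zero}(h)&\mapsto \mathrm{verify}(g_h^-).
\end{aligned}$$
A simulation begins with $\mathsf{start}$ and one up round for each gauge. It then loads an input by $\mathrm{inc}(1)^c\,(\mathrm{count}\ \mathrm{inc}(1))^*$. It ends with the translation of a path in $M$ from an initial to a final vertex.

Let $z(g)$ be the number of up rounds minus the number of down rounds of $g$ so far in the simulation. Between instructions and in verify rounds,
$$z(g_h^\pm)=1\pm v_h, \tag{3}$$
where $v_h$ is the number of increments minus the number of decrements of counter $h$, including the current instruction.

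*The automaton.* The permitted sequences form a regular language. Take a non-deterministic FA for it, the *control*, in which $\mathsf{wake}$ labels only a loop on the initial state. We first build $\mathcal A$ over a large alphabet, consisting of the transitions of the control and a letter "?".

The main states of $\mathcal A$ record a control state, a status and flags. The final states are the main states whose control state is final. In a main state, $\mathcal A$ can read only a control transition $e$ that leaves the recorded control state. It executes the command of $e$ and records the target of $e$.

The commands $\mathsf{wake}$, $\mathsf{early}$ and $\mathsf{late}$ are *calling commands*. They are written with three letters $e\,?\,e$ and take effect at the "?". A run that is not called uses intermediate states to check that both copies of $e$ agree. A called run moves to the test state on the first $e$, and so forgets its control state, status and flags. On "?" it resets $x$ and enters $p_\le$ or $p_>$, according to the outcome.

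From these two states it can read *any* control transition $e'$ with a calling command. That command determines the status and flags of the runs it calls: asleep without flags, or timer with flags $f$. The run moves to the main state that such a run would reach by $e'$ with the given outcome. It rejects if this outcome is forbidden.

This is a timeout automaton. To obtain two letters, replace each letter by a binary code word of fixed length followed by a 1. Read code words without guards or resets, and put the guard and reset on the closing 1. Every accepted binary word decodes to a timed word over the large alphabet, with the same accepting runs for each $\theta$. Conversely, we encode a word by giving all letters of each code the same time stamp. It therefore suffices to argue over the large alphabet.

*The accepting runs obey the commands.* To prove (a), use (2) to choose a word $w$ of length at most $\ell$ with $N\ge\nu(d)\ge c$ accepting runs. Until the end of the proof of (a), "run" means one of these $N$ runs. Call two runs *twins* at a position if they have taken the same transitions so far.

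Consider the first position at which the runs do not all take the same transition. All of them are in the test state there, and both outcomes occur. The next letter must allow both outcomes, so it is the $\mathsf{wake}$ loop. After it, all runs are in the initial control state and have no flags. They form two classes of twins, one asleep and one idle. What happened earlier is irrelevant.

We claim that from here on all runs execute the same commands, as specified in the table, and that after each command the following holds:

> $(\ast)$ Two runs are twins if both are asleep, or both hold the same role, or both are idle with equal clock values.

This is true initially. Suppose it is true before some command. A calling command calls at most one class of twins, and there are at least two classes. So some run is not called. Since that run accepts, the three letters have the form $e\,?\,e$, and the called runs return to the correct state.

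It remains to check that $(\ast)$ is preserved.

- Runs that stay asleep have all had the same outcome.
- When $\mathsf{pick}_j$ assigns role $j$, the order of the commands ensures that the role is vacant. The runs that receive it all have $x=1$, so they are twins. They remain twins, since $\mathsf{early}$ and $\mathsf{late}$ each allow only one outcome.
- Idle twins are not called and so remain twins. A run that becomes idle resets its clock. The runs that a command resets and leaves idle form at most one class of twins, and every other idle run is required to have $x>0$.

This proves the claim.

Only $\mathsf{wake}$ can separate twins. As the $N$ runs are distinct, no two of them are twins after $\mathsf{go}$. From then on, each role is held by at most one run, and each $\mathsf{pick}$ picks at most one run.

*Some simulation has every role filled.* Flag $j$ is set only inside a block $B_j$. A run that receives it is idle at the $\mathsf{check}_j$ closing that block, and clears it there. So no run has flag $j$ when a block $B_j$ begins.

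Suppose that roles $1,\dots,j-1$ are filled at the beginning of a block $B_j$. This holds for $B_1$. The other $N-j+1$ runs are idle at the beginning of the block and at its closing $\mathsf{check}_j$. Each of them must therefore be picked by a $\mathsf{pick}_j$ in the block.

If $j\le c$, there is at least one such run. The command that picks it opens a block $B_{j+1}$ in which roles $1,\dots,j$ are filled. By induction we reach a block $B_{c+1}$ with all roles filled. Its simulation has at least $N-c$ count rounds, so it loads an input $n\ge N$.

*This simulation is correct.* Fix a value $\theta$ that produces the run of its timer. For a gauge $g=(P,Q)$, let $D$ be the time of the last reset of $Q$ minus that of $P$, measured between rounds. After $\mathsf{start}$ we have $D=0$.

A beat occurs exactly one time unit after the previous reset of its role. A pause postpones the reset by a further time $s$, which the timer measures. Thus $\mathrm{up}(g)$ adds some $s\le\theta$ to $D$, $\mathrm{down}(g)$ subtracts some $s>\theta$, and other rounds leave $D$ unchanged. Once a round $\mathrm{down}(g)$ has occurred, we have $D<z(g)\theta$.

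A round $\mathrm{verify}(g)$ forces $D\ge0$, and hence $z(g)\ge1$. If no $\mathrm{down}(g)$ has occurred, then $z(g)\ge1$ holds because of the initial up round. By (3), no decrement makes a counter negative, and every zero test is correct. So $M$ accepts $n$ in at most $\ell$ steps. This proves (a).

*Constructing a shattered set.* For (b), put $N=2^{d-1}$. Fix a shortest accepting computation on $n$. Its simulation has $R\le 2k+3n+3T_M(n)$ rounds. Let
$$\eta=\frac1{10N^2R},\qquad \varepsilon=\frac{\eta}{R+1},\qquad G=\{\eta,2\eta,\dots,2N\eta\}.$$
For each $\Theta=\{\theta_1<\dots<\theta_N\}\subseteq G$ we construct a word that, among the values in $G$, is accepted for exactly those in $\Theta$. In the construction, "run" refers to the runs of $\theta_1,\dots,\theta_N$.

Begin with $N$ commands $\mathsf{wake}$, after successive delays $\theta_1+\varepsilon,\dots,\theta_N+\varepsilon$, and then issue $\mathsf{go}$ at once. The $i$-th command wakes the run of $\theta_i$. This takes less than one time unit, so all runs are now idle with distinct clock values in $[0,1)$.

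From now on, issue $\mathsf{pick}_0$ whenever an idle clock reaches 1. In each block $B_j$ with $j\le c$, give role $j$ once to each idle run. To do so, wait until its clock reaches 1 and use $\mathsf{pick}_j$ in place of $\mathsf{pick}_0$. When a $\mathsf{drop}$ is due, issue it within one time unit, at a moment when no idle clock is an integer. Issue $\mathsf{start}$ and $\mathsf{check}$ without delay. The idle clocks then stay distinct modulo 1, so all requirements $x>0$ are met.

Consider a simulation that starts at time $t$ and whose timer has value $\theta$. Issue each beat or pause when the clock of its role reaches 1. Issue $\mathsf{early}$ exactly $\theta$ after its pause, and $\mathsf{late}$ exactly $\theta+\varepsilon$ after it, with $f$ the flag set of the timer.

The pauses add up to at most $R(2N+1)\eta<1/2$. Hence these commands of round $m$ lie in $[t+m,t+m+1)$, and the rounds occur in the right order. In a verify round we have $z(g)\ge1$, so
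$$D\ge z(g)\theta-R\varepsilon>0,$$
and $\mathsf{beat}_P$ precedes $\mathsf{beat}_Q$ as required.

Each idle clock reaches 1 once in $[t+m,t+m+1)$. In a count round, use $\mathsf{pick}_{c+1}$ in place of $\mathsf{pick}_0$ for one idle run that lacks flag $c+1$. If there is none, issue $\mathsf{pick}_{c+1}$ at a moment of this interval when no idle clock is an integer. There are $n-c\ge N-c$ count rounds, so $\mathsf{check}_{c+1}$ succeeds. Thus all values in $\Theta$ accept.

Now let $\theta'\in G\setminus\Theta$. If $\theta'>\theta_N$, its run is asleep at $\mathsf{go}$ and rejects. Otherwise it wakes together with the least $\theta_i>\theta'$. It follows the run of $\theta_i$ until their outcomes differ, and then rejects. They do differ: since $N\ge c$, the run of $\theta_i$ is the timer of some simulation, and an up round there calls it with $x=\theta_i>\theta'$.

The word contains at most $N^c$ simulations and lasts $O(N^cR)$ time units. Each idle run is picked once per time unit. The length is therefore $O(N^{c+1}R)$, with a constant computable from $M$.

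Finally, index the $2^d$ values in $G$ by the subsets of $\{1,\dots,d\}$. Let $\Theta_i$ consist of the $N$ values whose subset contains $i$. The words for $\Theta_1,\dots,\Theta_d$ are shattered. This proves (b). □

The dimension of $\mathcal A$ thus reflects how large an input $M$ accepts. The word length at which a given dimension is reached reflects how long $M$ takes. Choosing $M$ gives the following lower bounds.

**Proposition 4.2** *The following hold for timeout automata, even over two letters and with known constants $0$ and $1$ only.*

- *Deciding whether $\mathrm{VC}(\mathcal A)$ is finite is $\Sigma^0_2$-complete. It remains undecidable under the promise that $\mathrm{VC}(\mathcal A)$ is either at most $7$ or infinite.*
- *For every computable function $f$ there is an $\mathcal A$, with $s$ states say, such that $f(s)<\mathrm{VC}(\mathcal A)<\infty$.*
- *For every computable, non-decreasing, unbounded $h:\mathbb N\to\mathbb N$ there is an $\mathcal A$ with $\mathrm{VC}(\mathcal A)=\infty$ and $\mathrm{VC}_\ell(\mathcal A)\le h(\ell)$ for all large $\ell$.*
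- *For every rational $0<\alpha\le1$ there is an $\mathcal A$ with $\mathrm{VC}_\ell(\mathcal A)=\Theta((\log\ell)^\alpha)$. There is also one with $\mathrm{VC}_\ell(\mathcal A)=\Theta(\log^*\ell)$.*

**Proof** The statement $\mathrm{VC}_\ell(\mathcal A)\ge d$ is decidable. It says that one of finitely many systems of linear inequalities, in the time stamps and $2^d$ values of $\theta$, has a solution. Such a system has a rational solution if it has a real one. Finiteness of the dimension means $\exists d\,\forall\ell:\mathrm{VC}_\ell(\mathcal A)<d$, and so lies in $\Sigma^0_2$.

By Proposition 4.1, the dimension is finite exactly when $M$ accepts finitely many inputs. Machines with three counters accept all recursively enumerable sets, uniformly in an index [13]. Finiteness of such a set is $\Sigma^0_2$-complete [16]. For the promise version, let a three-counter machine erase its input and simulate a given two-counter machine. If that machine halts, the dimension is infinite. Otherwise it is at most 7, because $\nu(8)>13=c$.

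Suppose a computable $f$ bounded all finite dimensions. The dimension would then be infinite exactly when $\mathrm{VC}_\ell(\mathcal A)>f(s)$ for some $\ell$. Finiteness would be in $\Pi^0_1$, contradicting the first item.

For the third item, let $M$ on input $n$ find the least $m$ with $h(m)\ge n$, count down from $m$, and accept. All inputs are accepted, so $d=\mathrm{VC}_\ell(\mathcal A)$ tends to infinity with $\ell$. For large $\ell$, part (a) gives $n\ge\nu(d)\ge d$ with $T_M(n)\le\ell$. Hence $d\le n\le h(\ell)$.

For the last item, let $F(e)$ be $2^{\lceil e^{1/\alpha}\rceil}$ or a tower of $e$ twos, and put $g(\ell)=\max\{e:F(e)\le\ell\}$. On input $n\ge1$, let $M$ compute $e=\lfloor\log_2n\rfloor+1$, compute $F(e)$ by repeated doubling, count it down, and accept. Then $F(e)\le T_M(n)\le F(e)^{O(1)}$.

For large $d$ we have $\nu(d)\ge2^{d/2}$, so part (a) gives $\mathrm{VC}_\ell(\mathcal A)\le2g(\ell)$ for large $\ell$. Part (b) with $n=2^{d-1}$ gives $\mathrm{VC}_\ell(\mathcal A)\ge g(\ell^{1/b})$ for some constant $b$ and large $\ell$. Both bounds have the stated order. □

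The case $\alpha=1$ shows that (1) is tight. The construction depends on the known guards, which oblige every hypothesis to do its share of the checking. In the problem of [17] no guard is known. For conjunctive guards, the sample size in that setting is governed by a simple property of the FA.

**Proposition 4.3** *Let $\mathcal N$ be an FA over $\Sigma$ with $m\ge1$ transitions. Consider all ERAs, deterministic or not, obtained by giving each transition a conjunction of comparisons between clocks and rational constants. If every word has at most $a$ accepting paths in $\mathcal N$, where $a\ge1$, this class has dimension $O(m|\Sigma|\log(2am|\Sigma|))$. If there is no such $a$, its dimension on words of length at most $\ell$ is $\Theta(\log\ell)$, with constants depending on $\mathcal N$. Which case applies is decidable in polynomial time.*

**Proof** A choice of guards amounts to $2m|\Sigma|$ one-sided bounds. Whether a path respects a bound depends only on the least or greatest value that the clock takes at that transition along the path. On $d$ words of length at most $\ell$, each bound meets at most $d\min(a,\ell)$ such values, where $a=\infty$ in the second case. Shattering therefore requires
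$$2^d\le(d\min(a,\ell)+1)^{2m|\Sigma|}.$$
This gives both upper bounds.

Remove the states that lie on no accepting path. By Weber and Seidl [19], no finite $a$ exists exactly when there are states $p\ne q$ and a word $v$ labelling paths $p\to p$, $p\to q$ and $q\to q$. This condition is decidable in polynomial time. Assume it holds, with $|v|\ge2$ after squaring $v$. Let $\sigma$ be the last letter of $v$. Choose $u$ leading from the initial state to $p$, and $u'$ leading from $q$ to a final state. Put $K=|uvu'|$.

Given $1>s_1>\dots>s_r>0$, we time the word $uv^{r+1}u'$ as follows. Let *boundary* $i$ lie between copies $i$ and $i+1$ of $v$. Choose delays so that $x_\sigma=K+s_i$ at the letter before boundary $i$, and $x_\sigma=s_i$ at the letter after it. All other letters have delay 1, so that $1\le x_\sigma\le K$ at those letters.

For rational $s\in(0,1)$, put $x_\sigma<K+s$ on all transitions entering $q$. Put $x_\sigma>s$ on all transitions leaving a state other than $q$. At boundary $i$, a run in $q$ needs $s_i<s$, and any other run needs $s_i>s$. The guards impose nothing else.

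So the word is rejected if $s$ is one of the $s_i$. Otherwise it is accepted by the path that is in $p$ at the boundaries with $s_i>s$ and in $q$ at the remaining ones. Thus a word of length $O(r)$ can be rejected for exactly $r$ prescribed values of $s$. Indexing $2^d$ values by subsets as before, with $r=2^{d-1}$, shatters $d$ words of length $O(2^d)$. □

A similar logarithmic dependence on the size of an example is known in multiple-instance learning [14]. Deterministic FAs, which [17] singles out for further study, fall under the first case with $a=1$.

## 5 Conclusions and Future Work

Knowing all of a one-clock automaton except one timeout makes it easy to fit a sample. It does not make it possible to compute how large that sample should be, unless further information is supplied. A bound on the length of the recordings is such information, by (1). A finite set of candidate timeouts is another, since the dimension is at most the logarithm of their number. For the same reason our results do not conflict with those of [18], whose bounds depend on the size of the full target automaton.

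Our construction uses dense time, arbitrarily small rational timeouts, and the exact guard $x=1$. We do not know whether undecidability persists when all known guards are open intervals. We also leave open the analogue of Proposition 4.3 in which the guards must make the ERA deterministic.
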